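# Collapse of the Sliced Wasserstein Generator onto a Hypersurface

Claude

*Autonomous unpublished manuscript*

## Abstract

*The sliced Wasserstein generator is trained by sorting random projections of two batches of size $n$. We ask where the distribution that minimizes its expected loss is supported. For data whose effective rank is at least a power of $n$, we find a sharp transition, under a moment condition on the norm. If the relative variance of the norm of the data is below $(\frac43-o(1))\frac{\log\log n}{n}$, the optimum lies exactly on a Lipschitz hypersurface: the length of a generated sample is a function of its direction. The constant $\frac43$ is sharp for collapse onto a nearly round hypersurface, and no symmetry, independence or smoothness is assumed. For the standard Gaussian in $\mathbb R^d$ we also determine the critical batch size. The optimum is uniform on a sphere up to $n=(\frac83+o(1))\,d\log\log d$, and not beyond.*

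## 1. Introduction

Deshpande, Zhang and Schwing [7] train a generator on the sliced Wasserstein distance between a real batch and a generated batch. Since the batches are finite, the target of training is the distribution that minimizes the expected batch loss. Their Corollary 1 introduces this distribution and bounds its sliced distance to the data. In their experiments the generator reaches a lower loss than fresh data does, which indicates that the two distributions differ.

A bound in sliced distance says little about how they differ. In high dimension, a Gaussian and the uniform distribution on a sphere have almost the same projections. It is therefore natural to ask whether the optimal generator fills space when the data does.

In this paper we show that it often does not, and we locate the transition. The outcome depends on a comparison between two variances: that of the norm of the data, and that of a sorted Gaussian sample. When the first is less than $4/3$ times the second, the optimum loses its radial degree of freedom entirely. This happens at the unique global minimizer, with unlimited data, projections and generator capacity. The conclusion is exact in finite dimension. In particular, for data with a density, the optimum and the data are mutually singular.

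## 2. Related Work

**Batch bias:** Bellemare *et al.* [2] showed with Bernoulli examples that a sampled Wasserstein loss can have the wrong minimizer, even a deterministic one. Fatras *et al.* [10] studied minibatch transport as an implicit regularization. Jang and Noh [13] computed the bias in one-dimensional location-scale families. We minimize over all distributions on $\mathbb R^d$ and study the support of the minimizer. We know of no earlier result of this kind for general batch size.

**Interaction energies:** For $n=2$ and rotation-invariant data, the loss reduces to a pair energy with quadratic attraction and linear repulsion. By a theorem of Frank and Matzke [11], its minimizer is uniform on a sphere when $d\ge3$. This is the closest earlier result. For general $n$ the loss is an $n$-body energy, and for general data it has no symmetry. We borrow from Balagué *et al.* [1] the idea of bounding a singular potential by a second-order optimality condition. They use it for lower bounds on the dimension of the support, whereas we obtain an upper bound.

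**Random projections:** Typical projections of high-dimensional data are close to a Gaussian scale mixture [19, 8]. This has been used to approximate the sliced distance [16] and to show that linear generators are asymptotically optimal for the population loss [12]. Such approximations cannot distinguish a thin shell from a hypersurface. For that we need uniform control of second derivatives.

**Order statistics:** The rate $\log\log n/n$ for Gaussian samples is due to Bobkov and Ledoux [4], and its constant to Berthet and Fort [3]. The link between expected order statistics and the Bernstein-Durrmeyer operator [6] is known; see, *e.g.*, [5]. Our optimality condition is of a standard type, and a related one for sliced barycenters appears in [9].

## 3. Approach

Let $n\ge2$, and let $X\sim\mathbb P$ be a centered, non-constant random vector in $\mathbb R^d$ with finite second moment. For a generated distribution $\mathbb Q$ with finite second moment, the objective of [7] is

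$$L_n(\mathbb Q)=\mathbb E\Big[\frac1n\sum_{i=1}^n\big((\omega\cdot X)_{(i)}-(\omega\cdot Y)_{(i)}\big)^2\Big].\tag{1}$$

The subscripts denote order statistics of independent batches from $\mathbb P$ and $\mathbb Q$. We draw $\omega\sim N(0,I_d)$. Drawing it from the unit sphere $\Omega$ only changes $L_n$ by a constant factor.

We write $Z$ for a standard normal variable, with distribution function $\Phi$ and density $\varphi$. The distribution functions of $\omega\cdot X$ and $\omega\cdot Y$, given $\omega$, are $F_\omega$ and $G_\omega$. Let $b_{n,k}(u)=\binom nk u^k(1-u)^{n-k}$. The Bernstein-Durrmeyer operator on $L^2(0,1)$ is

$$Mq=\sum_{i=1}^n n\langle b_{n-1,i-1},q\rangle\,b_{n-1,i-1}.$$

If $q$ is a quantile function, these coefficients are the expected order statistics. Set $B_\omega=MF_\omega^{-1}$, and define the potential of $\mathbb Q$ by

$$U(y)=\tfrac12|y|^2-\Psi(y),\qquad \Psi(y)=\mathbb E\int_0^{\omega\cdot y}B_\omega(G_\omega(t))\,dt.\tag{2}$$

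**Claim 1** *The loss $L_n$ has a unique minimizer $\mathbb P^*$. A distribution $\mathbb Q$ equals $\mathbb P^*$ if and only if every point of its support is a global minimizer of its potential.*

**Proof:** See Appendix A.

### 3.1. Collapse in high dimension

Scale the data so that $\mathbb E|X|^2=1$. Let $\varepsilon$ be the largest eigenvalue of its covariance matrix, so that $1/\varepsilon$ is the effective rank. Define

$$v=\mathbb E(|X|-1)^2,\qquad \bar v=\big(\mathbb E(|X|-1)^6\big)^{1/3},\qquad \lambda_n=\frac1n\sum_{i=1}^n\operatorname{Var}Z_{(i)}.$$

We have $\lambda_n\sim\log\log n/n$ (Lemma 1), and $v\sim\operatorname{Var}|X|$ as $v\to0$. Our main result is the following.

**Claim 2** *For all $K\ge1$ and $\eta\in(0,1)$ there are $v_0,c,C>0$ such that the following holds for all $n\ge2$ and all $d$. Suppose that*

$$\varepsilon\le n^{-C},\qquad \bar v\le v_0,\qquad \bar v\le K(v+\lambda_n).$$

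*(a) If $v\le(\frac43-\eta)\lambda_n$, there are a number $\rho>0$ and a function $\psi:\Omega\to(0,\infty)$ such that*

$$\operatorname{supp}\mathbb P^*\subseteq\{\psi(e)\,e:\ e\in\Omega\},\qquad \sup|\psi-\rho|+\operatorname{Lip}(\psi)\le\varepsilon^c<n^{-4}.$$

*(b) If $v\ge(\frac43+\eta)\lambda_n$, this conclusion fails. In fact, for $Y\sim\mathbb P^*$, the standard deviation of $|Y|$ is at least $n^{-4}$, however small $\varepsilon$ is.*

**Proof:** See Appendices B, C and D.

For many distributions the condition on the rank implies the other hypotheses of (a).

**Corollary 1** *Suppose that $X$ has independent coordinates in some orthonormal basis, with $\mathbb EX_j^{12}\le K(\mathbb EX_j^2)^6$. There is $C=C(K)$ such that the conclusion of Claim 2(a) holds whenever $\varepsilon\le n^{-C}$. If $\mathbb P$ also has a density, then $\mathbb P^*$ and $\mathbb P$ are mutually singular.*

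**Proof:** See Appendix D.

This covers Gaussians with any covariance of sufficiently large effective rank.

### 3.2. The critical batch size

Claim 2 needs the dimension to exceed a power of $n$. For the standard Gaussian we can remove this restriction.

**Claim 3** *Let $\mathbb P=N(0,I_d)$, $\eta\in(0,1)$ and $d\ge d_0(\eta)$.*

*(a) If $2\le n\le(\frac83-\eta)\,d\log\log d$, then $\mathbb P^*$ is the uniform distribution on a sphere.*

*(b) If $n\ge(\frac83+\eta)\,d\log\log d$, then the support of $\mathbb P^*$ meets every closed ray from the origin in at least two points.*

**Proof:** See Appendix E.

The two thresholds agree, since the rescaled standard Gaussian has $v\sim1/(2d)$.

## 4. Origin of the Threshold

Both results rest on a function of one variable. Let $S_d$ be one coordinate of a uniform point on the sphere of radius $\sqrt d$, and let $S_\infty=Z$. Take an increasing polynomial $B$ on $[0,1]$ and a variable $S=S_d$ with distribution function $G_S$. Put

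$$T=B\circ G_S,\qquad H(r)=\frac{\mathbb E[S\,T(rS)]}{r},\qquad \rho=H(1).$$

The *profile* of $(B,S)$ is

$$V(r)=\frac\rho2(r^2-1)-\mathbb E\int_S^{rS}T(t)\,dt=\int_1^r s\big(H(1)-H(s)\big)\,ds.\tag{3}$$

Up to a positive factor, $V(r)$ is the first-order cost of moving mass from the best sphere to a sphere $r$ times as large.

Sorting noise and the radial spread of the data contribute to $V$ with opposite signs. For fixed $r<1$ and $v$ of order $\lambda_n$, the computations in Appendices B and C give

$$V(r)=\tfrac12\lambda_n(1-r^2)-\tfrac38v(1-r^2)^2+o(\lambda_n).$$

As $v$ grows, the leading term first becomes negative at $r=0$, when $v=\frac43\lambda_n$. Just past the threshold, the sphere can thus be improved by occasionally generating the mean of the data.

Positivity of $V$ away from $r=1$ confines the optimum to a thin shell. To show that the shell has no thickness, we prove that the Hessian of the true potential is uniformly close to that of its radial approximation. The potential then has at most one minimum on each ray.

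## 5. Conclusions

We showed that finite batches can make the optimal sliced Wasserstein generator singular, and we found the threshold to first order. The results concern the global minimizer of Eq. (1), without a discriminator. We did not optimize the exponent in Claim 2, and the $\log\log$ asymptotics set in slowly, so we make no numerical prediction for image datasets. The shape of the optimum above the threshold remains open.

# Appendix

## A. Optimality condition

The operator $M$ is a contraction on each $L^p(0,1)$, and $Mq\to q$ in $L^2$ as $n\to\infty$ for every $q\in L^2$ [6]. By Jensen's inequality the coefficients of $Mq$ are at most $n^{1/p}\|q\|_p$ in absolute value. Hence

$$\|(Mq)^{(j)}\|_\infty\le(2n)^j\,n^{1/p}\|q\|_p,\qquad j\ge0.\tag{4}$$

**Proof of Claim 1:** The two batches are independent given $\omega$. Expanding the square in Eq. (1) gives

$$L_n(\mathbb Q)=\mathbb E|X|^2+\mathbb E|Y|^2-2\,\mathbb E\langle B_\omega,G_\omega^{-1}\rangle.\tag{5}$$

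For almost every $\omega$, the coefficients of $B_\omega$ are nondecreasing and not all equal, so $B_\omega$ is strictly increasing. Up to a constant, Eq. (5) is the mean squared $W_2$ distance from $G_\omega$ to the law with quantile function $B_\omega$. It is therefore weakly lower semicontinuous, by Fatou's lemma. Moreover,

$$L_n(\mathbb Q)\ge\big(\sqrt{\mathbb E|Y|^2}-\sqrt{\mathbb E|X|^2}\big)^2,\tag{6}$$

so minimizing sequences are tight and a minimizer exists.

Since $X$ is centered, $\int_0^1B_\omega=0$. With $J_\omega(u)=\int_u^1B_\omega$, Fubini's theorem gives

$$\langle B_\omega,G^{-1}\rangle=\int_{\mathbb R}J_\omega(G(t))\,dt.\tag{7}$$

The function $J_\omega$ is strictly concave. Thus $L_n$ is convex under mixing, and two minimizers have the same $G_\omega$ for almost every $\omega$. They then have the same characteristic function, which proves uniqueness.

By Eq. (7), the derivative of $L_n$ at $\mathbb Q$ toward $\tilde{\mathbb Q}$ is

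$$\int|y|^2\,d(\tilde{\mathbb Q}-\mathbb Q)+2\,\mathbb E\int B_\omega(G_\omega)(\tilde G_\omega-G_\omega)\,dt=2\int U\,d(\tilde{\mathbb Q}-\mathbb Q).$$

Differentiation under the expectation is justified by $\mathbb E[\|B_\omega\|_\infty W_1(G_\omega,\tilde G_\omega)]<\infty$. By convexity, $\mathbb Q$ is optimal exactly when this derivative is nonnegative for all $\tilde{\mathbb Q}$. As $U$ is continuous, this is the stated condition. ∎

## B. The Gaussian profile

In this appendix $f=\Phi^{-1}$, $B=Mf$ and $T_n=B\circ\Phi$.

**Lemma 1** *As $n\to\infty$, $\lambda_n\sim\log\log n/n$.*

**Proof:** Theorem 1 of [3] states that the expected squared $W_2$ distance between $N(0,1)$ and its $n$-sample empirical measure is asymptotic to $\log\log n/n$. This expectation is at least $\lambda_n$, which gives the upper bound.

For the lower bound, write $Z_{(i)}=f(\beta)$ with $\beta\sim\mathrm{Beta}(i,n+1-i)$. Integration by parts gives $\operatorname{Cov}(f(\beta),\beta)=\operatorname{Var}(\beta)\,\mathbb Ef'(\beta')$, where $\beta'\sim\mathrm{Beta}(i+1,n+2-i)$. Since $f'$ is convex, the Cauchy-Schwarz and Jensen inequalities give

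$$\operatorname{Var}Z_{(i)}\ge\frac{i(n+1-i)}{(n+1)^2(n+2)}\,f'\Big(\frac{i+1}{n+3}\Big)^2.$$

We have $f'(u)^{-2}\sim2u^2\log(1/u)$ as $u\to0$. So the right side is $(1+o(1))/(2i\log(n/i))$, uniformly for $\log n\le i\le n/\log n$. Summing over these indices and their mirror images gives $(1+o(1))\log\log n$. ∎

**Lemma 2** *The function $T_n'$ is even, nonincreasing in $|z|$, non-constant, and takes values in $(0,1]$. Moreover,*

$$\mathbb E[1-T_n'(Z)]=\lambda_n,\qquad \sup_{|z|\le a}(1-T_n'(z))\le \frac{C_a}{n}\ \text{ for every }a,\qquad \|B'\|_\infty\le Cn.$$

**Proof:** Let $a_i=\mathbb EZ_{(i)}$. Then $\mathbb ET_n'(Z)=\langle Mf,f\rangle=\frac1n\sum a_i^2=1-\lambda_n$.

Put $w(u)=u(1-u)f'(u)$. This function is bounded, symmetric about $1/2$, and vanishes at $0$ and $1$. Define

$$D_nq=\sum_{k=1}^{n-1}(n-1)\langle b_{n-2,k-1},q\rangle\,b_{n,k}.$$

We have $B'=(n-1)\sum_k(a_{k+1}-a_k)b_{n-2,k-1}$, where

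$$a_{k+1}-a_k=\langle b_{n,k},f'\rangle=\frac{n(n-1)}{k(n-k)}\langle b_{n-2,k-1},w\rangle\le2\|w\|_\infty.$$

This gives $\|B'\|_\infty\le Cn$, and also

$$T_n'(z)=\frac{D_nw(u)}{w(u)},\qquad u=\Phi(z).\tag{8}$$

Next consider $\kappa=-u(1-u)w''/w$. Differentiating twice gives

$$\kappa=2+\frac{2z(2\Phi-1)}{\varphi}-(1+2z^2)\frac{\Phi(1-\Phi)}{\varphi^2}.$$

Let $E(s)=e^{z^2(1-s^2)/2}$. Then $(2\Phi-1)/\varphi=2z\int_0^1E$, and Owen's formula [17] reads $\Phi(1-\Phi)/\varphi^2=2\int_0^1E(s)(1+s^2)^{-1}ds$. Substituting and integrating by parts, we find

$$\kappa=2-\frac\pi2+z^2\int_0^1sE(s)\Big(\frac{4s}{1+s^2}-2\arctan s\Big)ds.$$

The bracket is positive. Hence $\kappa$ is positive and increasing in $|z|$, and $w$ is concave.

We can write $D_nw(u)=\mathbb Ew(\tilde u)$, where $k\sim\mathrm{Bin}(n,u)$ and $\tilde u\sim\mathrm{Beta}(k,n-k)$, with $\tilde u=k/n$ if $k\in\{0,n\}$. The variable $\tilde u$ has mean $u$ and variance $2u(1-u)/(n+1)$. Jensen's inequality gives $T_n'\le1$, and Taylor's formula gives the bound $C_a/n$.

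For monotonicity we use the following recurrence (cf. [18]):

$$D_mw=D_{m+1}w-\frac{D_{m+1}(\kappa w)}{m(m+1)}.\tag{9}$$

To verify it, let $c_k$ be the coefficient of $b_{m+1,k}$ in $D_{m+1}w$, with $c_0=c_{m+1}=0$. The coefficient of $b_{m,k}$ in $D_mw$ is $(kc_{k+1}+(m-k)c_k)/m$. After raising the degree, the coefficient of $b_{m+1,k}$ in $D_mw$ is

$$c_k+\frac{k(m+1-k)}{m(m+1)}(c_{k-1}-2c_k+c_{k+1}).$$

Two integrations by parts show that $k(m+1-k)(c_{k-1}-2c_k+c_{k+1})=m\langle b_{m-1,k-1},u(1-u)w''\rangle$. The boundary terms vanish because $w$ is concave and zero at the endpoints. This proves Eq. (9).

The kernel of $D_m$ is totally positive. It therefore does not increase the number of sign changes, and it keeps their order when it keeps their number [14, Ch. 5]. For $t>\min\kappa$, the function $(\kappa-t)w$ has signs $+,-,+$. So $D_m(\kappa w)-tD_mw$ cannot contain the pattern $-,+,-$. The ratio $D_m(\kappa w)/D_mw$ is symmetric and exceeds $\min\kappa$, so it is nondecreasing in $|z|$.

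By Eqs. (8) and (9), each positive function $T_m'/T_{m+1}'$ is nonincreasing in $|z|$. Since $T_m'\to1$, the same holds for $T_n'=\prod_{m\ge n}T_m'/T_{m+1}'$. Finally, $T_n'=B'(\Phi)\varphi$ tends to zero at infinity, so it is not constant. ∎

Let $g(t)\propto(1-t^2/d)_+^{(d-3)/2}$ be the density of $S=S_d$, and let $\tau=\Phi^{-1}\circ G_S$. For large $d$ we have $g(t)\le Ce^{-t^2(d-3)/(2d)}\le Ce^{-t^2/3}$. We need a Cornish-Fisher expansion of $\tau$.

**Lemma 3** *Let $\tilde\tau(t)=t+(t^3-3t)/(4d)$. For large $d$ and $|t|\le d^{1/10}$,*

$$|\tau(t)-\tilde\tau(t)|+|\tau'(t)-\tilde\tau'(t)|\le C(1+|t|^7)d^{-2}.$$

**Proof:** For $|t|\le d^{1/5}$, Stirling's and Taylor's formulas show that both $g$ and $\varphi(\tilde\tau)\tilde\tau'$ equal

$$\varphi(t)\exp\Big(-\frac{t^4-6t^2+3}{4d}+O\Big(\frac{1+t^6}{d^2}\Big)\Big).$$

Both densities have mass $O(e^{-d^{2/5}/3})$ outside this range. For $0\le t\le d^{1/10}$, integration over $[t,\infty)$ gives $|\Phi(\tau)-\Phi(\tilde\tau)|\le C(1+t^6)\varphi(t)d^{-2}$. Hence $|\tau-\tilde\tau|\le C(1+t^6)d^{-2}$. The derivative bound follows from $\tau'=g/\varphi(\tau)$, and negative $t$ follow by symmetry. ∎

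**Lemma 4** *Let $d\le\infty$ satisfy $d\lambda_n\ge3/8$. As $n\to\infty$, uniformly in $d$ and $r$, the profile of $(B,S_d)$ satisfies*

$$V(r)\ge\Big(\frac{\lambda_n}2-\frac3{16d}-o(\lambda_n)\Big)(1-r^2)^2\qquad(0\le r\le\tfrac43),\tag{10}$$

$$H(1)-H(r)\ge n^{-3/5}\qquad(r\ge\tfrac43).\tag{11}$$

**Proof:** Let $S'$ have density $p(t)=\int_t^\infty sg(s)\,ds\propto(1-t^2/d)_+^{(d-1)/2}$. When $d=\infty$, we have $p=g=\varphi$ and $\tau(t)=t$. Integration by parts gives $H(s)=\mathbb ET'(sS')$ and $\mathbb ES'^2=d/(d+2)$.

Put $t_n=10\sqrt{\log n}$ and $k(t)=(1-T_n'(\tau(t)))\,\tau'(t)\,1_{|t|\le t_n}\ge0$. Since $T=T_n\circ\tau$ and $T'\le Cn$, Lemma 3 gives

$$T'(t)=1+\frac{3(t^2-1)}{4d}-k(t)+\mathrm{err}(t),\qquad |\mathrm{err}(t)|\le \frac{C(1+|t|^7)}{d^2}+Cnt^21_{|t|>t_n}.$$

The function $s\mapsto\mathbb E\,\mathrm{err}(sS')$ is $O(d^{-2}+n^{-2})=o(\lambda_n)$ on $(0,\frac43]$. Its derivative $-s^{-1}\int\mathrm{err}(st)\,(tp(t))'\,dt$ obeys the same bound on $[\frac12,\frac43]$. With $\mu=\mathbb Ek(S')$ and $\Lambda(s)=\mathbb Ek(sS')/\mu$, we obtain

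$$H(1)-H(s)=\mu(\Lambda(s)-1)+\Big(\frac3{4d}+o(\lambda_n)\Big)(1-s^2),\qquad 0<s\le\tfrac43.\tag{12}$$

On $|t|\le t_n$ we have $\tau'p=(1+o(1))g$ uniformly. Since $\tau(S)$ is standard normal, Lemma 2 gives $\mu\sim\lambda_n$.

Consider the probability measure $\nu=kp\,dt/\mu$. By Lemmas 1 and 2, $\nu([-a,a])\le C_a/(n\lambda_n)\to0$ for every $a$. We have

$$\Lambda(s)=\int\frac{p(t/s)}{s\,p(t)}\,d\nu(t),$$

and the derivative of $\log p$ with respect to $t^2$ is at most $-1/3$. Therefore

$$s\Lambda(s)\le\int e^{t^2(1-s^{-2})/3}\,d\nu(t)\quad\text{for }s\le1,$$

with the reverse inequality for $s\ge1$. In particular, $\int_0^1s\Lambda(s)\,ds\to0$.

For large $n$ we have $\nu(t^2\ge60)\ge\frac12$. Then $\Lambda(s)$ is at most $(1+e^{20(1-s^{-2})})/(2s)$ for $s\le1$, and at least this quantity for $s\ge1$. This comparison function has value $1$ and slope $19$ at $s=1$, and it is at least $1+2(s^2-1)$ on $[1,\frac43]$. So there is an absolute $s_0<1$ such that

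$$\frac{\Lambda(s)-1}{s^2-1}\ge2\qquad\text{for }s\in[s_0,\tfrac43],\ s\ne1.$$

It follows that $\int_1^rs(\Lambda(s)-1)\,ds\ge\frac12(1-r^2)^2$ for $r\in[s_0,\frac43]$. For $r\le s_0$, this integral equals $\frac12(1-r^2)-o(1)$, which is at least $(\frac12-o(1))(1-r^2)^2$. Inserting Eq. (12) into Eq. (3) now proves Eq. (10).

For Eq. (11), note that $T'\le\tau'\le1+C\log n/d$ on $|t|\le t_n$. Also $T'\le Cng\le\frac12$ when $t^2\ge2.1\log n$. Thus, for $r\ge\frac43$,

$$H(r)\le1+\frac{C\log n}d-\frac12\Pr\Big(|S'|\ge\tfrac34\sqrt{2.1\log n}\Big).$$

The probability is at least $n^{-0.595}$ for large $n$. Both $\log n/d$ and $|1-H(1)|$ are at most $n^{-1+o(1)}$, and Eq. (11) follows. ∎

## C. The profile of general data

Let $R=|X|$, and let $F=\mathbb EF_\omega$ be the distribution function of $RZ$, with $Z$ independent of $R$. In this appendix and the next, $B=MF^{-1}$, and $T,H,\rho,V$ refer to the pair $(B,Z)$. Thus $H(r)=\mathbb ET'(rZ)$ and $\rho\le\|B\|_2\le1$. We write $H_n,V_n$ for the functions built in the same way from $T_n$.

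We identify functions on $(0,1)$ and on $\mathbb R$ through $u=\Phi(z)$, so norms and inner products of functions of $z$ are Gaussian. Put

$$\Delta(z)=F^{-1}(\Phi(z))-z,\qquad h(z)=z^3-3z,\qquad \chi_r(z)=\frac{r^2-1}2z+\frac{\Phi(z/r)-\Phi(z)}{\varphi(z)},$$

where $\Phi(z/0)=1_{z\ge0}$. Then

$$T=T_n+M\Delta,\qquad V(r)=\langle T,\chi_r\rangle,\qquad\langle h,\chi_r\rangle=-\tfrac34(1-r^2)^2.\tag{13}$$

At $r=1$ we have $\chi_r=\partial_r\chi_r=0$ and $\partial_r^2\chi_r=-h$. For $r\in[\frac45,\frac43]$, the function $|\partial_r^2\chi_r|$ is bounded by a polynomial in $|z|$ times $1+e^{z^2(1-r^{-2})/2}$. For $r\le1$ we have $|\chi_r|\le|z|+C$. Consequently,

$$\|\chi_r\|_2\le C(r-1)^2\ \text{ on }[0,\tfrac43],\qquad\|\chi_r\|_3\le C(r-1)^2\ \text{ on }[\tfrac45,\tfrac65].\tag{14}$$

**Lemma 5** *We have $\|\Delta\|_3\le C\bar v$, and $\|\Delta-\frac v2h\|_2=o(\bar v)$ as $\bar v\to0$.*

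**Proof:** Note that $\|\Delta\|_3=W_3(F,\Phi)$. Let $\tilde R$ be $R$ clipped to $[\frac45,\frac65]$, and let $\tilde F$ be the distribution function of $\tilde RZ$. Both $|R-\tilde R|$ and $|R^2-\tilde R^2|$ are at most $C(R-1)^2$. Hence $W_3(F,\tilde F)\le C\bar v$ and $|\mathbb E\tilde R^2-1|\le C\bar v$. By Eq. (14), the function

$$(\tilde F-\Phi)/\varphi=\mathbb E\chi_{\tilde R}-\tfrac12(\mathbb E\tilde R^2-1)z$$

has $L^3$ norm at most $C\bar v$.

We now argue as in [15]. The mixture $(1-s)\Phi+s\tilde F$ has density at least $(1-s)\varphi$. As $s$ varies, its quantile function therefore moves in $L^3$ with speed at most $(1-s)^{-2/3}\|(\tilde F-\Phi)/\varphi\|_3$. Integrating over $s$ gives $W_3(\tilde F,\Phi)\le C\bar v$, which proves the first bound.

Locally uniformly in $z$, we have $\chi_r=-\frac12(r-1)^2h+O(|r-1|^3)$ for all $r\ge0$. Since $\mathbb ER^2=1$,

$$F=\Phi+\varphi\,\mathbb E\chi_R=\Phi-\tfrac v2h\varphi+O(\bar v^{3/2}).$$

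Inverting gives $\Delta=\frac v2h+o(\bar v)$ locally uniformly. The $L^3$ bound upgrades this to the $L^2$ statement. ∎

By Lemma 5 and the convergence $Mh\to h$, we have $\|M\Delta-\frac v2h\|_2=o(\bar v)$ as $n\to\infty$ and $\bar v\to0$. Eqs. (13) and (14) then give, uniformly on $[0,\frac43]$,

$$V(r)=V_n(r)-\big(\tfrac38v+o(\bar v)\big)(1-r^2)^2.\tag{15}$$

**Lemma 6** *Assume the hypotheses of Claim 2 on $\bar v$, with $v_0=v_0(K,\eta)$ small enough. In case (a) there is $\delta\in[n^{-C(K,\eta)},1]$ such that*

$$B'\ge\delta\ \text{ on }[0,1],\qquad V(r)\ge\delta(r-1)^2\ \text{ for all }r\ge0.\tag{16}$$

*In case (b) we have $\rho\ge\frac12$ and $V(0)\le-1/n$.*

**Proof:** *Case (a), $n\ge n_0(K,\eta)$.* Here $\bar v\le3K\lambda_n$. Eq. (10) with $d=\infty$ and Eq. (15) give $V(r)\ge\frac\eta4\lambda_n(1-r^2)^2$ on $[0,\frac43]$. For $r\ge1$, Eq. (4) gives

$$|H(r)-H_n(r)|\le\|M\Delta\|_\infty\le Cn^{1/3}\bar v=o(n^{-3/5}).$$

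By Eq. (11), $H(1)-H(r)\ge\frac12n^{-3/5}$ for $r\ge\frac43$. Together these bounds give $V(r)\ge n^{-2}(r-1)^2$ for all $r$.

Two independent samples from $F$ are within distance $a$ with probability at most $\Pr(R<\frac12)+2a\le64\bar v^3+2a$. Take $a=n^{-2}/4$. By a union bound, all gaps in a batch exceed $a$ with probability at least $\frac12$. Every expected gap is therefore at least $n^{-2}/8$, and $B'\ge(n-1)n^{-2}/8\ge n^{-2}$.

*Case (a), $n<n_0$.* Lemma 2 gives $H_n'(s)=\mathbb E[ZT_n''(sZ)]<0$ for $s>0$. So $H_n(1)-H_n(s)$ has the sign of $s-1$ and absolute value at least $c_n\min(|s-1|,1)$. Also $(M\Phi^{-1})'>0$ on $[0,1]$. By Eq. (4) and Lemma 5, the differences $B-M\Phi^{-1}$ and $H-H_n$ and their first derivatives are uniformly $O_n(\bar v)$. For small $v_0$ both properties therefore persist, with smaller constants, and Eq. (16) follows from Eq. (3).

*Case (b).* Here $\lambda_n\le v\le v_0$, so a small $v_0$ forces $n$ to be large. Also $\bar v\le2Kv$ and $\rho\ge1-\lambda_n-C\bar v\ge\frac12$. Since $H_n\le1$ and $H_n(1)=1-\lambda_n$, we have $V_n(0)\le\lambda_n/2$. Eq. (15) gives $V(0)\le-c_\eta v$. This is at most $-1/n$, because $nv\ge n\lambda_n\to\infty$. ∎

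## D. From the profile to the support

Let $Y\sim\mathbb P^*$, with projections $G_\omega$ and potential $U$. Comparison with the point mass at $0$ in Eq. (6) shows that $\mathbb E|Y|^2\le4$.

Take $\delta$ from Lemma 6 in case (a), and $\delta=1$ in case (b). Call a quantity *moderate* if it is at most $C(n/\delta)^C$ in absolute value, and *small* if it is at most $C(n/\delta)^C\varepsilon^c$. Here $c,C>0$ are absolute constants that may change from line to line. We write $a\approx b$ if $a-b$ is small.

Only finitely many such bounds occur below. By taking the exponent in Claim 2 large enough, we may assume that every small quantity is less than a fixed positive power of $\varepsilon$, and less than any prescribed power of $\delta/n$.

**Step 1: Reduction to one dimension.** Let $X'$ be an independent copy of $X$. For distribution functions $G,\tilde G$, we have $\int(G-\tilde G)^2dt=-\frac12\iint|s-t|\,d(G-\tilde G)(s)\,d(G-\tilde G)(t)$. Therefore

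$$\mathbb E\int(F_\omega-F)^2dt=\frac{\mathbb E\big[\sqrt{|X|^2+|X'|^2}-|X-X'|\big]}{\sqrt{2\pi}}\le\mathbb E|X\cdot X'|^{1/2}\le\varepsilon^{1/4}.$$

For every $a>0$,

$$W_1(G,\tilde G)\le\Big(2a\int(G-\tilde G)^2dt\Big)^{1/2}+\frac1a\int t^2\,d(G+\tilde G).\tag{17}$$

Optimizing $a$ shows that $W_1(F_\omega,F)$ has small mean. Its fourth moment is bounded, since it is at most $1+(\omega^\top\mathbb E[XX^\top]\omega)^{1/2}$. So it is small in $L^2$.

Define $\ell(G)=\int t^2dG-2\langle B,G^{-1}\rangle$. By Eqs. (4) and (5), every distribution with second moment at most $4$ has loss equal to $1$ plus the mean of $\ell$ over its projections, up to a small error.

Let $G$ be the law of $R'Z$, where $R'\in[0,1]$ is independent of $Z$. Use $R'$ times an independent $N(0,I_d/d)$ vector as a competitor. Its projection is $G$ scaled by $|\omega|/\sqrt d$, and this factor has mean $1+O(1/d)$. Since $1/d\le\varepsilon$, optimality of $\mathbb P^*$ gives

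$$\mathbb E\,\ell(G_\omega)\le\ell(G)+\text{small}.\tag{18}$$

Put $\Gamma(t)=\Phi(t/\rho)$, so that $\ell(\Gamma)=-\rho^2$. As in Eq. (7), $\ell$ is convex. Its derivative at $\Gamma$ toward the law of $r\rho Z$ is $2\rho V(r)$. For any $G$, the remainder after this first-order term lies between $\min B'$ and $\max B'$ times $\int(G-\Gamma)^2dt$.

**Step 2: Proof of Claim 2(b).** Take $G=(1-p)\Gamma+p1_{[0,\infty)}$ with $p=n^{-5/2}/4$. Lemma 6 and the bound $\|B'\|_\infty\le2n^{3/2}$ give

$$\ell(G)\le-\rho^2-p/n+2n^{3/2}p^2=-\rho^2-n^{-7/2}/8.$$

Let $s$ and $\sigma$ be the mean and standard deviation of $|Y|$. The law $\bar G=\mathbb EG_\omega$ of $|Y|Z$ is within $W_2$ distance $\sigma$ of $N(0,s^2)$. Hence

$$\mathbb E\,\ell(G_\omega)\ge\ell(\bar G)\ge s^2-2s\rho-2\sigma\ge-\rho^2-2\sigma.$$

By Eq. (18), $2\sigma\ge n^{-7/2}/8-\text{small}$. Since $n$ is large in case (b), $\sigma\ge n^{-4}$. ∎

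In the remaining steps we assume case (a), so Eq. (16) holds. In particular $\rho=\mathbb E[B'(\Phi(Z))\varphi(Z)]\ge\delta/4$, and $1/\rho$ is moderate.

**Step 3: The support lies in a thin shell.** Expanding $\ell$ at $\Gamma$ gives

$$\mathbb E\,\ell(G_\omega)-\ell(\Gamma)\ge2\rho\,\mathbb EV(|Y|/\rho)+\delta\,\mathbb E\int(G_\omega-\Gamma)^2dt.$$

Since $V\ge0$, Eq. (18) shows that the last expectation is small. Using Eq. (17) as in Step 1, we find that

$$\zeta(\omega)=W_1(F_\omega,F)+W_1(G_\omega,\Gamma)$$

is small in $L^2$. Monotonicity of $G_\omega$ gives $\|G_\omega-\Gamma\|_\infty^2\le2\operatorname{Lip}(\Gamma)\,\zeta(\omega)$. By Eq. (4), a moderate multiple $\xi$ of $\zeta+\sqrt\zeta$ therefore satisfies

$$|B_\omega(u)-B(\Gamma(t))|+|B_\omega'(u)-B'(\Gamma(t))|\le\xi(\omega)\tag{19}$$

for all $t$ and all $u\in[G_\omega(t-),G_\omega(t)]$. The function $\xi$ is continuous and small in $L^2$.

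Let $\Psi_0(y)=\mathbb E\int_0^{\omega\cdot y}B(\Gamma(t))\,dt$. Then

$$U(y)=\rho V(|y|/\rho)-(\Psi-\Psi_0)(y)+\text{const}.\tag{20}$$

By Eq. (19), $\Psi-\Psi_0$ is Lipschitz with constant $\|\xi\|_2$. Suppose that $y=r\rho e$ is in the support, with $e\in\Omega$. Claim 1 gives $U(y)\le U(\rho e)$, so $\delta(r-1)^2\le\|\xi\|_2|r-1|$. Thus $|y|\approx\rho$ uniformly on the support. In particular, $|y|<2$ there.

**Step 4: Restricting the direction to a hyperplane.** Let $A=\mathbb EYY^\top$. Truncating $t^2$ at $a^2$ gives

$$|\omega^\top A\omega-\rho^2|\le2a\,\zeta(\omega)+a^{-2}\int t^4\,d(G_\omega+\Gamma).$$

The last integral is bounded in $L^2$, because $|Y|<2$. Optimizing $a$ shows that $\operatorname{Var}(\omega^\top A\omega)=2\operatorname{tr}A^2$ is small. So the operator norm $\|A\|$ is small.

The function $\zeta$ is Lipschitz with the small constant $\sqrt\varepsilon+\|A\|^{1/2}$. Let $\omega^x$ be the orthogonal projection of $\omega$ onto $x^\perp$. Since $|\omega-\omega^x|$ has the law of $|Z|$, we conclude that

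$$\sup_{x\ne0}\|\xi(\omega^x)\|_2\ \text{ is small}.\tag{21}$$

**Step 5: Bounds for the Hessian.** Let $m(\omega,Y)$ be the average of $B_\omega'$ over $[G_\omega(t-),G_\omega(t)]$ at $t=\omega\cdot Y$, or its value there if the interval is a point. Then

$$B_\omega(G_\omega(t))=B_\omega(0)+\mathbb E_Y\big[m(\omega,Y)1_{\omega\cdot Y\le t}\big].$$

So, up to an affine function of $y$,

$$\Psi(y)=\mathbb E_Y\mathbb E_\omega\big[m(\omega,Y)\,(\omega\cdot(y-Y))_+\big].\tag{22}$$

Put $\beta=B'\circ\Gamma\ge\delta$. By Eq. (19), $m$ lies between the continuous weights

$$m_-=(\beta(\omega\cdot Y)-\xi(\omega))_+\quad\text{and}\quad m_+=\beta(\omega\cdot Y)+\xi(\omega).$$

For a continuous weight $q$ of polynomial growth, the function $x\mapsto\mathbb E[q(\omega)(\omega\cdot x)_+]$ has the bounded gradient $\mathbb E[q(\omega)\,\omega\,1_{\omega\cdot x>0}]$. Conditioning on $\omega^x$ shows that, for $x\ne0$, its second derivative in a direction $e\in\Omega$ is

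$$\frac{\mathbb E[q(\omega^x)(\omega^x\cdot e)^2]}{\sqrt{2\pi}\,|x|}.$$

This is also its distributional second derivative, since $d\ge1/\varepsilon\ge3$. Let $N_\pm(y,e,Y)$ denote this expression for $q=m_\pm(\cdot,Y)$ and $x=y-Y$. It is nonnegative and at most a moderate multiple of $1/|x|$.

Increasing the weight in Eq. (22) adds a convex function. Hence, in the sense of distributions,

$$\mathbb E_YN_-\le\partial_e^2\Psi\le\mathbb E_YN_+.\tag{23}$$

Fix $|y|\le2$ and $e\in\Omega$. Call $Y$ *typical* if $|Y\cdot y|+|Y\cdot e|\le\|A\|^{1/4}$. By Markov's inequality, $Y$ is atypical with probability at most $3\|A\|^{1/4}$. For typical $Y$ we have $|x|^2\approx|y|^2+\rho^2$. We claim that also, uniformly,

$$N_\pm(y,e,Y)\approx\mathbb E\big[(\omega\cdot e)^2\beta(\omega\cdot y)\Gamma'(\omega\cdot y)\big]=\partial_e^2\Psi_0(y).\tag{24}$$

Indeed, $\omega^x\cdot Y=\omega^x\cdot y$, so Eq. (21) lets us replace $m_\pm$ by $\beta(\omega^x\cdot y)$. The resulting expression is the density of $\omega\cdot x$ at $0$ times

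$$\mathbb E\big[(\omega\cdot e)^2\beta(\omega\cdot y)\,\big|\,\omega\cdot x=0\big].$$

If $|Y|=\rho$ and $Y\perp y,e$, this is exactly the right side of Eq. (24), because $\omega\cdot Y$ then has density $\Gamma'$ and is independent of $(\omega\cdot y,\omega\cdot e)$.

For typical $Y$, the triple $(|Y|,Y\cdot y,Y\cdot e)$ differs from $(\rho,0,0)$ by a small amount. This causes a small change in $|x|$ and in the $2\times2$ covariance matrix of $(\omega^x\cdot y,\omega^x\cdot e)$, and hence in its square root. Since $\beta$ has moderate supremum and Lipschitz constant, Eq. (24) follows.

**Step 6: Nearby mass is negligible.** It remains to control the factor $1/|y-Y|$ for atypical $Y$. Let $y$ be in the support. Since $y$ minimizes $U$,

$$\Psi(y+se)+\Psi(y-se)-2\Psi(y)\le s^2.$$

Replace $m$ by $m_-$ in Eq. (22), divide by $s^2$, and let $s\to0$. An atom at $y$ would make the left side diverge, so there is none. Fatou's lemma gives $\mathbb E_YN_-(y,e,Y)\le1$.

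If $e\perp y$, then $\partial_e^2\Psi_0(y)=H(|y|/\rho)/\rho\approx H(1)/\rho=1$. By Eq. (24), typical $Y$ already contribute $1$ to $\mathbb E_YN_-$, up to a small error. So the contribution of atypical $Y$ is small. Every $Y$ with $|y-Y|\le\rho$ is atypical, since typical ones have $|y-Y|^2\approx2\rho^2$.

Apply this to two orthonormal vectors $e_1,e_2\perp y$. For every $x\ne0$ we have $\sum_j\mathbb E(\omega^x\cdot e_j)^2\ge1$. With $m_-\ge\delta-\xi$ and Eq. (21), this gives $\sum_jN_-(y,e_j,Y)\ge\delta/(6|y-Y|)$. Therefore

$$\mathbb E\big[|y-Y|^{-1};\,|y-Y|\le\rho\big]\ \text{ is small, uniformly on the support.}$$

For arbitrary $y$, we use the classical nearest-point argument of potential theory. If $y^*$ is a nearest point of the support, then $|y^*-Y|\le2|y-Y|$. Hence

$$\mathbb E\big[|y-Y|^{-1};\,|y-Y|\le\rho/2\big]\le2\,\mathbb E\big[|y^*-Y|^{-1};\,|y^*-Y|\le\rho\big],$$

which is small.

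Thus atypical $Y$ make a small contribution to $\mathbb E_YN_\pm$ for all $|y|\le2$ and $e\in\Omega$. Those within $\rho/2$ of $y$ are covered by the last bound, and the others have small probability and moderate $N_\pm$. By Eqs. (23) and (24), $\partial_e^2(\Psi-\Psi_0)$ is uniformly small on $|y|<2$. Together with Step 3, this shows that

$$\mathcal E=\nabla(\Psi-\Psi_0)$$

has small supremum and small Lipschitz constant on that ball.

**Step 7: Proof of Claim 2(a).** Let $y,y'$ be in the support, with directions $e,e'$. Since $\nabla U(y)=0$, Eq. (20) gives $V'(|y|/\rho)=e\cdot\mathcal E(y)$, and likewise for $y'$.

By Eq. (16), $V''(1)\ge2\delta$, and by Eq. (4), $V'''$ is moderate. So $V''\ge\delta$ between $|y|/\rho$ and $|y'|/\rho$. It follows that, for a small $\gamma$,

$$\big||y|-|y'|\big|\le\gamma\big(|y-y'|+|e-e'|\big)\le\gamma\big||y|-|y'|\big|+3\gamma|e-e'|.$$

Hence $\big||y|-|y'|\big|\le6\gamma|e-e'|$. On the support, the norm is thus a function of the direction, with a small Lipschitz constant. Extend this function to $\Omega$ with the same constant, and clip it to the range found in Step 3. The result is $\psi$. ∎

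**Proof of Corollary 1:** The Marcinkiewicz-Zygmund and Minkowski inequalities give

$$v\le\bar v\le\big\||X|^2-1\big\|_6^2\le C_K\sum_j(\mathbb EX_j^2)^2\le C_K\,\varepsilon.$$

By Lemma 1, $\lambda_n\ge c/n$ for all $n$. For a large enough exponent we therefore have $\bar v\le\min(v_0,\lambda_n)$, and Claim 2(a) applies with $\eta=1/3$. The graph of $\psi$ has Lebesgue measure zero. ∎

## E. The standard Gaussian

**Proof of Claim 3:** By uniqueness, $\mathbb P^*$ is rotation invariant. Here $B_\omega=|\omega|B$ with $B=M\Phi^{-1}$. Let $T,\rho,V$ refer to the pair $(B,S)$ with $S=S_d$.

By Eq. (5), the uniform distribution on the sphere of radius $a\sqrt d$ has loss $d(1+a^2-2a\rho)$. So $a=\rho$ is the only candidate. By Eq. (2), its potential at radius $r\rho\sqrt d$ is $d\rho V(r)$ plus a constant. Claim 1 shows that $\mathbb P^*$ is uniform on a sphere if and only if $V\ge0$.

*Part (a).* Suppose that $n\ge n_0(\eta)$ and $d$ is large. Lemma 1 gives $d\lambda_n\ge\frac38+c_\eta$ for some $c_\eta>0$. Then Eq. (10) gives $V\ge0$ on $[0,\frac43]$, and Eq. (11) shows that $V$ increases afterward. For the finitely many $n<n_0$, Corollary 1 applies to $X/\sqrt d$ once $d$ is large. A rotation-invariant distribution on a radial graph is uniform on a sphere.

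*Part (b).* Now Lemma 1 gives $d\lambda_n\le\frac38-c_\eta$. Let $q(z)=z-T_n(z)$. By Lemma 2, $q$ is odd, $0\le q'\le1$, and $\mathbb E[Zq(Z)]=\lambda_n$. The Gaussian Poincaré inequality gives $\mathbb Eq(Z)^2\le\mathbb Eq'(Z)^2\le\lambda_n$.

Take $Z=\tau(S)$. Since $T=\tau-q\circ\tau$ and $\int_0^Sq(\tau(t))\,dt\ge0$, Eq. (3) gives

$$V(0)\le\mathbb E\Big[\int_0^S\tau(t)\,dt-\frac12S\tau(S)\Big]+\frac12\mathbb E[Sq(Z)].$$

By Lemma 3, the first term is $-\mathbb ES^4/(16d)+O(d^{-2})$, and $\|S-Z\|_2=O(1/d)$. In both estimates the event $|S|>d^{1/10}$ is negligible, by the Cauchy-Schwarz inequality and $|\int_0^S\tau|\le|SZ|$. Since $\mathbb ES^4=3d/(d+2)$,

$$V(0)\le\frac{\lambda_n}2-\frac3{16d}+O\Big(\frac{\sqrt{\lambda_n}}d+\frac1{d^2}\Big)<0$$

for large $d$. So the norm under $\mathbb P^*$ is not constant. By rotation invariance, the support meets every closed ray from the origin at least twice. ∎
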